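# Ring Loading in One Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of a set of demands on an undirected ring must be sent whole along one of its two routes. Schrijver, Seymour, and Winkler proved that the largest link load need not exceed the fractional optimum by more than 3/2 times the largest demand. We give a simpler proof, consisting of one loop and its invariant. It needs no linear programming, no uncrossing of demands, and no reduction to a special ring. The bound holds link by link for any capacities satisfying the cut condition, and hence for the rounding of any fractional routing. The constant 3/2 is not the best known; the contribution is the proof. We also shorten the same authors' proof of their lemma on signing numbers in $[0,1]$.

**Key words.** ring loading, unsplittable flow, cut condition, greedy algorithm

**AMS subject classifications.** 90B10, 90C10, 90C27

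## 1. Introduction

In a bidirectional optical ring, the traffic between two nodes travels either clockwise or counterclockwise, and the equipment must be able to handle the busiest link. Cosares and Saniee [2] introduced the problem of choosing the directions well, and showed it to be NP-hard.

The basic positive result is due to Schrijver, Seymour, and Winkler [7]. If no demand exceeds $D$, then forbidding demands to be divided between their two routes costs at most $\frac32 D$ in maximum load, whatever the size of the ring. Their proof finds a divided routing with a very special structure and then rounds it.

We show that this structure can be dispensed with. Send everything clockwise and walk once along the ring. Whenever the current link fails a simple test, reverse the demand that runs farthest beyond it. Stopping at the right moment gives the bound $\frac32 D$.

## 2. Notation and terminology

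The nodes of the ring are $1,\dots,n$. For $k<n$, *link* $k$ joins nodes $k$ and $k+1$; link $n$ joins nodes $n$ and $1$. A *demand* has endpoints $i<j$ and a real size $d\ge0$, and several demands may have the same endpoints. As in [7], its *front* route consists of the links $i,\dots,j-1$ and its *back* route of all the others.

A *routing* selects one route for each demand, and the demand *uses* the links of that route. The *load* $L_k$ is the total size of the demands using link $k$.

> RING LOADING
>
> INSTANCE: A ring with $n$ nodes and a list of $m$ demands.
>
> QUESTION: Which routing has the least *ringload* $L=\max_k L_k$?

A *fractional routing* may divide each demand between its two routes. It *splits* a demand if both routes receive a positive amount. We write $L_k^*$ for its loads, and $L^*$ for the least ringload of any fractional routing. Thus $L^*$ is a lower bound for RING LOADING.

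## 3. Earlier work

The proof in [7] has four stages.

1. Compute an optimal fractional routing.
2. Use an exchange argument to arrange that the split demands cross pairwise.
3. Contract the ring until the split demands join opposite nodes.
4. Express the changes of load through partial sums, and keep those sums small greedily.

The shortest account we know is Skutella's [8, §2], which takes the fractional routing as given and goes through the other three stages. The stronger constants $19/14$ of Skutella [8], $13/10$ of Däubel [3], and $5/4$ of Unda [9] all retain stages 2 and 3 and elaborate stage 4. The recent treatment in [1] also follows the algorithm and analysis of [7]. No constant below $11/10$ is possible [8].

Stage 4 is brief, but it works only after the others have prepared the instance. The argument below applies to the instance as given.

Its closest relatives are algorithms for divisible demands. The plan of starting with everything clockwise and rerouting in one ordered pass, with a two-link cut as certificate, is one we recall from the algorithm of Myung, Kim, and Tcha [5]. For undivided demands, that paper obtains a factor of 2. Lee and Chang [4] likewise reroute traffic away from a most heavily loaded link when integer splitting is allowed. Taking the interval that reaches farthest is the textbook rule for covering by intervals. What we add is the test, the stopping rule, and the invariant, which together let such a pass move whole demands with additive error $\frac32D$.

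## 4. Cuts

Two links $g,h$ *separate* a demand if one lies on its front route and the other on its back route. Let $D_{g,h}$ be the total size of the demands they separate; in particular $D_{g,g}=0$. Capacities $C_1,\dots,C_n$ satisfy the *cut condition* if
$$D_{g,h}\le C_g+C_h\qquad\text{for all links } g,h,\text{ equal or not.}$$

**Proposition 4.1.** *Let $g$ and $h$ be links.*

(i) *Every fractional routing has $L_g^*+L_h^*\ge D_{g,h}$.*

(ii) *A routing in which no demand uses both $g$ and $h$ has $L_g+L_h=D_{g,h}$.*

*Proof.* A separated demand contributes exactly its size to the sum of the two loads, which gives (i). Any other demand has $g$ and $h$ on the same route, so in (ii) it takes its other route and contributes nothing. ∎

## 5. The sweep

**Theorem 5.1.** *Suppose that every demand has size at most $D$, where $D\ge0$, and that $C_1,\dots,C_n$ satisfy the cut condition. Then some routing has $L_h\le C_h+\frac32D$ for every link $h$.*

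*Proof.* Call $e_h=L_h-C_h$ the *excess* of link $h$ in the current routing. By Proposition 4.1(ii) and the cut condition,
$$\text{if no demand uses both $g$ and $h$, then } e_g+e_h\le0. \tag{$*$}$$

Send every demand by the front, and fix once and for all a link $p$ whose excess is now largest. If $e_p\le\frac32D$ we are done. Otherwise set $k=1$ and repeat the following step as long as $e_p>\frac32D$.

> If $e_k+e_p\le 2D$, increase $k$ by one. Otherwise, among the demands using link $k$, take one whose endpoint $j$ is largest, and move it to the back.

We claim that at all times $k\le p$ and

(a) no demand routed by the back uses any of the links $k,\dots,p$;

(b) $e_h\le 2D-e_p$ for $h<k$, and $e_h\le e_p$ for $h\ge k$.

This is true at the start. When $k$ is about to increase we have $k\ne p$, because $2e_p>2D$, and the test just passed is the one new inequality needed in (b).

Suppose instead that $e_k+e_p>2D$. By $(*)$, some demand uses both $k$ and $p$. By (a), all demands using $k$ are routed by the front. Hence the demand to be moved exists and has $i\le k\le p<j$, so moving it preserves (a). By the choice of $j$, no demand uses both $k$ and a link $h\ge j$. Thus $(*)$ gives, before the move,
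$$e_h\le -e_k<e_p-2D\qquad\text{for } h\ge j .$$
If the demand has size $d$, the move lowers the excess by $d$ on its front route, which includes $p$, and raises it by $d$ elsewhere. Therefore:

- for $h<k$, the sum $e_h+e_p$ does not increase;
- for $k\le h<j$, the difference $e_h-e_p$ does not change;
- for $h\ge j$, the difference $e_h-e_p$ rises by $2d\le2D$ from a value below $-2D$.

So (b) is preserved, and the claim is proved.

The process ends, since $k$ never passes $p$ and no demand moves twice. Its last step lowers $e_p$ by at most $D$, so finally $\frac12D<e_p\le\frac32D$. Both bounds in (b) are then at most $\frac32D$. ∎

The origin of the constant can be read off from (b). No excess is greater than $D+|e_p-D|$, and a quantity descending past $D$ in steps of at most $D$ must come within $D/2$ of it.

The main theorem of Schrijver, Seymour, and Winkler [7, Theorem 5.1] now follows. We state it in the form used in later work, where the fractional routing need be neither optimal nor minimal and each link is bounded separately.

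**Corollary 5.2.** *Let $\phi^*$ be any fractional routing, and let $D$ be the largest size of a demand that it splits (zero if there is none). Some routing agrees with $\phi^*$ on all unsplit demands and has $L_h\le L_h^*+\frac32D$ for every link $h$. In particular, if $\phi^*$ is optimal then $L-L^*\le\frac32D$.*

*Proof.* Apply Theorem 5.1 to the split demands alone, taking for $C_h$ the load that they place on link $h$ under $\phi^*$. The cut condition holds by Proposition 4.1(i). Then restore the other demands on their original routes. ∎

## 6. The algorithm

To approximate RING LOADING we do not need a fractional routing at all. The whole algorithm is as follows.

1. Compute $T=\frac12\max_{g,h}D_{g,h}$.
2. Run the sweep with every capacity equal to $T$.

**Theorem 6.1.** *Let $D$ be the largest demand size. This algorithm finds a routing with $L\le L^*+\frac32D$, using $O(n^2+m)$ arithmetic operations and comparisons.*

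*Proof.* The capacities satisfy the cut condition by the definition of $T$, and $T\le L^*$ by Proposition 4.1(i). The bound on $L$ follows from Theorem 5.1.

For $g\le h$, let $A_{g,h}$ be the total size of the demands with $i\le g$ and $j>h$. These numbers are two-dimensional partial sums of the demand table, so they can all be found in $O(n^2+m)$ operations. They give the initial loads $A_{g,g}$ and the values $D_{g,h}=A_{g,g}+A_{h,h}-2A_{g,h}$.

The sweep consults only $e_k$ and $e_p$. By (a), each of these equals its initial value minus the total size moved so far. Keep the unmoved demands with $i\le k$ in $n$ lists according to $j$. For each value of $k$, one downward scan of the lists supplies the demands in the required order. The cost is $O(n)$ per link and $O(1)$ per demand. ∎

The same implementation performs the rounding in Corollary 5.2 within the same bound. We claim no record for speed, since very fast algorithms for the fractional problem are known [10].

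Nowhere have we assumed that the cut condition guarantees a fractional routing within the capacities. That fact, the ring case of the Okamura–Seymour theorem [6] and Proposition 4.2 of [7], is now a consequence. Cut each demand into $N$ equal pieces, which changes no $D_{g,h}$. Theorem 5.1 then gives a fractional routing of the original demands with $L_h^*\le C_h+3D/(2N)$. Since the fractional routings form a compact set, we may let $N\to\infty$. In particular, $L^*=T$.

## 7. Crossed demands

A second result of [7], independent of the first, improves the constant to 1 when the instance consists of demands joining distinct pairs of opposite nodes. It rests on the next statement. The walk in our proof, and the idea of exploiting the continuity of its absolute value, are taken from [7]. An explicit formula and the choice of a least fixed point replace the analysis of jumps and slopes given there.

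**Theorem 7.1** (Schrijver, Seymour, and Winkler). *For any $x_1,\dots,x_m\in[0,1]$ there are $y_i\in\{x_i,-x_i\}$ such that*
$$\Bigl|\sum_{i\le k}y_i-\sum_{i>k}y_i\Bigr|\le2\qquad\text{for } 0\le k\le m .$$
*If the $x_i$ are rational, the $y_i$ can be found in polynomial time.*

*Proof.* Given $t\in[0,1]$, put $w_0=t$ and $w_k=w_{k-1}+y_k$, where $y_k=-x_k$ if $w_{k-1}>0$ and $y_k=x_k$ otherwise. Then $|w_k|=\bigl||w_{k-1}|-x_k\bigr|$. Hence every $w_k$ lies in $[-1,1]$, and
$$g(t):=|w_m|=\Bigl|\cdots\bigl||t-x_1|-x_2\bigr|\cdots-x_m\Bigr|$$
is a continuous map from $[0,1]$ to itself. Take $t$ to be its least fixed point.

We claim that $w_m=-t$. If not, then $w_m=t>0$. Lowering $t$ by a small enough $\varepsilon>0$ keeps the positive $w_k$ positive and the others nonpositive, so it changes no $y_k$. Then $t-\varepsilon$ is a smaller fixed point, a contradiction. Consequently
$$\sum_{i\le k}y_i-\sum_{i>k}y_i=2w_k-w_0-w_m=2w_k\in[-2,2].$$

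To find $t$, note that $g$ is 1-Lipschitz, so $g(s)-s$ is nonincreasing and $g(s)>s$ exactly when $s<t$. Also $2t=-\sum_i y_i$, so $t$ is a multiple of $1/(2q)$, where $q$ is the least common denominator of the $x_i$. Binary search locates it with $O(\log 2q)$ evaluations of $g$. ∎

Now let the ring have $2m$ nodes, with one demand of size $Dx_i$ between $i$ and $i+m$ for each $i\le m$, and let $K$ be the total size. Send the $i$th demand by the front if $y_i>0$ and by the back otherwise. For $1\le k\le m$, links $k$ and $k+m$ then carry $K/2\pm Dw_k$. Hence $L\le K/2+D$, which is Theorem 7.1 of [7].

## 8. Conclusions

The $\frac32D$ bound needs only one fact about rings: two links that share no demand cannot together be over capacity. Minimal fractional routings and pairwise crossing demands play no part.

The sweep halts as soon as its guarantee is met, and we make no claim about its performance on typical data. Nor does it reach the constants of [3, 8, 9]. It would be interesting to know whether those can also be obtained without first uncrossing the demands.
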